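# Optimal Sampling Allocation for Inhomogeneous Bayesian Optimization via Local Scale Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhomogeneous Bayesian optimization fits a separate scale parameter in each part of the domain, so that rough regions receive more evaluations. We determine how many they must receive. The task is to return an $\varepsilon$-optimal point with probability $1-\delta$ from noiseless evaluations of a Gaussian objective on a $d$-dimensional domain, with unknown scale and unknown local smoothness $\beta(x)$. Let $L=\log(1/\delta)\to\infty$. Where $\beta<d/2$, the optimal sampling density is of order $(\sigma\sqrt L/(\max f-f(x)+\varepsilon))^{d/\beta(x)}$, the same as when the covariance is known. On a subdomain of constant smoothness $\beta>d/2$, the optimal number of evaluations is asymptotic to $\frac{2d}{2\beta-d}L/\log L$. The lower bounds hold for all procedures. One recursive partitioning algorithm, which uses a fixed Matérn kernel and estimates only local scales, attains both, and its cost is polylogarithmic in $1/\varepsilon$. The main tool is a confidence band based on the maximum likelihood scale that is valid for every sequential design under smoothness misspecification. We also derive the allocation produced by localized Expected Improvement and show that it undersamples smooth subdomains.

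## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function by fitting a Gaussian process (GP) to the evaluations made so far. The posterior uncertainty decides where to sample and when to stop. It is usually computed from a stationary kernel, which assigns the same smoothness to the whole domain.

Dondjio and Karvonen [8] proposed inhomogeneous Bayesian optimization (IBO) for objectives whose smoothness varies. IBO keeps one kernel, partitions the domain, and estimates a scale in each subdomain by maximum likelihood (ML). Their theory assumes quasi-uniform designs and bounds the regional Expected Improvement (EI) from above. For Sobolev smoothness $\beta_i\le\beta_j$, these bounds reach a common level when the sample sizes satisfy $N_i\asymp N_j^{r_{ij}}$. Below a saturation threshold,

$$r_{ij}=\frac{2\beta_j-d}{2\beta_i-d}.\tag{1.1}$$

This leaves three questions. Which allocation is necessary? Can local scale estimation attain it without knowing the smoothness? Which allocation does EI produce? This article answers them for Gaussian objectives.

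### 1.1 Related Work

Partitioned GP models include the treed GPs of Gramacy and Lee [10]. The ability of the ML scale to compensate for misspecified smoothness was studied by Karvonen et al. [14], Karvonen [12], and Karvonen and Bachoc [13]. In particular, [12] finds the order of the expected estimate for fixed quasi-uniform designs. We need a sharp lower tail bound that holds for arbitrary adaptive designs.

Bull [6] and Vazquez and Petit [21] give worst-case rates for EI over the reproducing kernel Hilbert space (RKHS) of the kernel. Ryzhov [19] derives its allocation among finitely many noisy alternatives. Wang [22] analyzes upper confidence bounds with estimated parameters, for noisy data, known smoothness and a compact parameter set.

Stopping rules with $(\varepsilon,\delta)$ guarantees under a given GP model appear in [23, 26]. Martingale methods for uncertain GP models appear in [18, 20]. Optimistic tree search [16] converges very fast on GP sample paths of known law [7, 11]. It can also adapt to unknown smoothness [3, 16], but then gives no certificate. For certified optimization with a known Lipschitz constant, the cost is governed by $\int(\max f-f+\varepsilon)^{-d}$ [2, 27]. Our law for $\beta<d/2$ is an analogue of this integral. The regime $\delta\to0$ and the use of a change of measure follow best-arm identification [9].

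To our knowledge, matching bounds for certified noiseless optimization with unknown scale and smoothness are new, even for a single subdomain.

### 1.2 Methodology and Contributions

Section 3 shows that the ML scale yields valid uniform confidence bands for every sequential design (Theorem 3.6). It then builds a recursive partitioning algorithm on these bands.

Section 4 contains the main result, Theorems 4.1 and 4.2. They give lower bounds for every procedure and matching upper bounds for this algorithm. The smoothness may vary continuously. When it is constant on each subdomain, the result reads as follows.

| Smoothness | Covariance known | Scale and smoothness unknown |
|---|---|---|
| $\beta_i\le d/2$ | $N_i\asymp L^{d/(2\beta_i)}$ | $N_i\asymp L^{d/(2\beta_i)}$ |
| $\beta_i>d/2$ | $N_i\asymp L^{d/(2\beta_i)}$ | $N_i\sim\dfrac{2d}{2\beta_i-d}\dfrac{L}{\log L}$ |

Thus, in the regime $\beta_i>d/2$ considered in [8], the optimal allocation satisfies $N_i/N_j\to r_{ij}$. The quantity (1.1) is the optimal ratio of sample sizes rather than an exponent.

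Theorem 4.3 shows that the cost is polylogarithmic in $1/\varepsilon$. Theorem 4.5 proves that localized EI, with a positive margin and a sufficiently fine initial design, generates quasi-uniform designs and allocates $N_i\asymp N_j^{\beta_j/\beta_i}$.

## 2 Bayesian Optimization

### 2.1 Gaussian Process Regression

For $\beta>0$, we normalize the Matérn kernel of smoothness $\beta$ as

$$k_\beta(x,y)=\int_{\mathbb R^d}e^{\mathrm i\omega\cdot(x-y)}(1+|\omega|^2)^{-\beta-d/2}\,d\omega .$$

Its RKHS is $H^{\beta+d/2}(\mathbb R^d)$, and we denote the RKHS norm by $\|\cdot\|_\beta$. The surrogate always uses one kernel $k_\nu$.

For distinct points $X=\{x_1,\dots,x_n\}$, let $K_\beta$ be the matrix of $k_\beta$ on $X$. Let $m=m_n$ and $s=s_n$ be the posterior mean and standard deviation under $k_\nu$. The ML scale is given by $\hat\sigma^2=f(X)^\top K_\nu^{-1}f(X)/n$. We use the standard identities [12, 24]

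$$n\hat\sigma^2=\|m\|_\nu^2=\sum_{a=1}^n\Big(\frac{f(x_a)-m_{a-1}(x_a)}{s_{a-1}(x_a)}\Big)^2,\qquad \det K_\nu=\prod_{a=1}^n s_{a-1}(x_a)^2.\tag{2.1}$$

Moreover, $m$ is the interpolant of minimal norm, and $s(x)=\sup\{u(x):\|u\|_\nu\le1,\ u|_X=0\}$. The determinant and variance formulas hold for any positive definite kernel.

Write $k\preceq k'$ if $k'-k$ is positive semidefinite. This is equivalent to inclusion of the RKHS unit balls [1]. If two continuous centered Gaussian processes have covariances $k\preceq k'$, then any lower semicontinuous seminorm of the first is stochastically dominated by that of the second. This is Anderson's inequality [5].

### 2.2 Inhomogeneous Objectives

The domain $\mathcal X$ is the disjoint union of closed unit cubes $\mathcal X_1,\dots,\mathcal X_p\subset\mathbb R^d$, where $p=1$ is allowed. The objective may jump between subdomains. A *dyadic cube* $Q$ of depth $j$ is a closed dyadic subcube of some $\mathcal X_i$ with side $\ell=2^{-j}$. The concentric cube of side $3\ell$ is $3Q$. For any cube $B$, the map $T_B$ is the translation and dilation taking $I=[0,1]^d$ onto $B$.

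Fix known constants $0<\beta_0\le\nu$, $A\ge1$ and $\Lambda\ge0$.

**Assumption 2.1.** *The restrictions $f_i=f|_{\mathcal X_i}$ are independent continuous centered Gaussian processes, with covariances $\Gamma_i$ and RKHSs $\mathcal H_i$. There are scales $\sigma_i>0$ and a function $\beta\colon\mathcal X\to[\beta_0,\nu]$ with the following property. For each dyadic $Q\subset\mathcal X_i$ there is an interval $[\beta_Q^-,\beta_Q^+]\subset[\beta_0,\nu]$, of length at most $\Lambda\ell$ and containing $\beta(Q)$, such that:*

1. *$\Gamma_i\preceq A^2\sigma_i^2k_{\beta_Q^-}$ on $Q$;*
2. *$\|g|_{\mathcal X_i}\|_{\mathcal H_i}\le A\sigma_i^{-1}\|g\|_{\beta_Q^+}$ for every $g\in H^{\beta_Q^++d/2}(\mathbb R^d)$ supported in $3Q$.*

Let $\mathcal P$ be the class of these laws. The scales are unrestricted, and $\beta$ is Lipschitz on each subdomain because adjacent closed cubes intersect.

If $\Lambda=0$, then $\beta$ equals a constant $\beta_i$ on $\mathcal X_i$. An example is $\Gamma_i=\sigma_i^2k_{\beta_i}$. Its paths lie in $H^{t}$ exactly for $t<\beta_i$, so $\beta_i$ plays the same role as in [8]. Examples with $\Lambda>0$ are random wavelet series whose coefficient at scale $2^{-j}$ and location $x$ has standard deviation $\sigma_i2^{-j\beta(x)}$. Here $\beta$ is Lipschitz, and the wavelets are compactly supported, sufficiently smooth and normalized in $L^\infty$.

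Constants $c,C>0$ depend only on $d,\nu,\beta_0,A,\Lambda$ unless stated otherwise. We write $\|\cdot\|_{\infty,Q}$ for the supremum norm on $Q$ and $\operatorname{osc}_f(\rho)$ for the modulus of continuity within subdomains. Fix a smooth function $0\le\chi\le1$ that equals one on $I$ and is supported in $(-1,2)^d$. Set $\chi_Q=\chi\circ T_Q^{-1}$.

**Lemma 2.2.** *For every dyadic $Q\subset\mathcal X_i$,*

$$\Gamma_i(T_Q\cdot,T_Q\cdot)\succeq c\,\sigma_i^2\ell^{2\beta_Q^+}k_{\beta_Q^+}\ \text{ on }I,\qquad \|\chi_Q\|_{\mathcal H_i}\le C\sigma_i^{-1}\ell^{-\beta_Q^+}.\tag{2.2}$$

*For a finite set $X\subset\mathcal X_i$, let $v(x)$ be the conditional standard deviation of $f_i(x)$ given $f_i(X)$, and let $r(x)=\min(1,\operatorname{dist}(x,X))$. Then*

$$v(x)\ge c\,\sigma_i\,r(x)^{\beta(x)}.\tag{2.3}$$

*Proof.* A change of variables gives $\|(\chi u)\circ T_Q^{-1}\|_\beta\le\ell^{-\beta}\|\chi u\|_\beta\le C\ell^{-\beta}\|u\|_\beta$ for $\beta\in[\beta_0,\nu]$. Together with Assumption 2.1(2), this proves (2.2).

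For (2.3), take a dyadic $Q\ni x$ with $r(x)/(8\sqrt d)<\ell\le r(x)/(4\sqrt d)$. Then $\chi_Q$ vanishes on $X$ and equals one at $x$. Hence $v(x)\ge c\sigma_i\ell^{\beta_Q^+}\ge c\sigma_i\ell^{\beta(x)}\ell^{\Lambda\ell}$, and $\ell^{\Lambda\ell}\ge c$. ∎

### 2.3 Correct Procedures

Let $f^*=\max f$ and $\Delta=f^*-f$. A *procedure* evaluates $f$ sequentially, possibly using independent randomness. It stops after $N\le\infty$ evaluations and returns an evaluated point $\hat x$. It is *$(\varepsilon,\delta)$-correct* if

$$\mathbb P\big(N<\infty,\ \Delta(\hat x)>\varepsilon\big)\le\delta\quad\text{for every law in }\mathcal P.$$

We write $N(R)$ for the number of evaluations in $R$, and set $N_i=N(\mathcal X_i)$ and $L=\log(1/\delta)$.

## 3 Inhomogeneous Bayesian Optimization with Confidence Bands

In this section, $m$ and $\hat\sigma$ are computed from $n$ points $X$ in a dyadic cube $Q\subset\mathcal X_i$. Let $h=\max_{x\in Q}\operatorname{dist}(x,X)$ be the fill distance, and put $\bar h=\ell n^{-1/d}$. Comparing volumes gives $h\ge\bar h/2$.

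### 3.1 Local Approximation

Let $\Pi$ be the space of polynomials of degree at most $\nu$, and let $n_0=\dim\Pi$. Define $\pi(x,y)=\sum_{|a|\le\nu}x^ay^a$ and $\mathcal E_B(u)=\inf_{P\in\Pi}\|u-P\|_{\infty,B}$.

**Lemma 3.1.** *Let $B$ be a cube of side $\ell_B\le1$, let $\beta\in[\beta_0,\nu]$, and let $\|u\|_\beta\le1$. Then $u\circ T_B=P+g$ on $I$, where $P\in\Pi$ has coefficients bounded by $C$ and $\|g\|_\beta\le C\ell_B^\beta$. Consequently,*

$$k_\beta(T_B\cdot,T_B\cdot)\preceq C(\ell_B^{2\beta}k_\beta+\pi)\ \text{ on }I.\tag{3.1}$$

*Moreover, $\mathcal E_B(u)\le C\ell_B^\nu\|u\|_\nu$ for all $u\in H^{\nu+d/2}$. If $B\subset Q$ and $t\ge1$, then*

$$\mathbb P\big(\mathcal E_B(f)>C\sigma_i\ell_B^{\beta_Q^-}\sqrt t\big)\le e^{-t}.\tag{3.2}$$

*Proof.* Split $u=u_0+u_1$ into the frequencies below and above $1/\ell_B$. A change of variables gives $\|u_1\circ T_B\|_\beta\le C\ell_B^\beta$. By the Cauchy–Schwarz inequality,

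$$\|D^a(u_0\circ T_B)\|_\infty^2\le C\int_{|\omega|\le1/\ell_B}|\ell_B\omega|^{2|a|}(1+|\omega|^2)^{-\beta-d/2}\,d\omega .$$

This is at most $C$ for all $a$, and at most $C\ell_B^{2\beta}$ when $|a|>\nu$. Let $P\in\Pi$ be the Taylor polynomial of $u_0\circ T_B$ at zero. The derivatives of $u_0\circ T_B-P$ up to order $\lceil\nu+d/2\rceil$ are then bounded by $C\ell_B^\beta$ on $[-1,2]^d$. Take $g=u_1\circ T_B+\chi(u_0\circ T_B-P)$. This proves the decomposition, and hence (3.1) and the bound on $\mathcal E_B(u)$.

Finally, $\mathcal E_B$ is a seminorm that vanishes on $\Pi$, and $k_\beta\preceq k_{\beta_0}$. By (3.1) and Anderson's inequality, $\mathcal E_B(f)$ is stochastically dominated by $C\sigma_i\ell_B^{\beta_Q^-}\|G\|_{\infty,I}$, where $G$ has covariance $k_{\beta_0}$. This supremum has a Gaussian tail by Fernique's theorem [5]. ∎

The next lemma is the usual norming set argument [24].

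**Lemma 3.2.** *There is a constant $\kappa\ge2$ such that every cube $B\subset Q$ of side at least $\kappa h$ satisfies $\|P\|_{\infty,B}\le2\max_{X\cap B}|P|$ for all $P\in\Pi$. If $h\le\ell/\kappa$, then*

$$\|f-m\|_{\infty,Q}\le3\max_B\mathcal E_B(f)+C\sqrt n\,\hat\sigma h^\nu,\tag{3.3}$$

*where $B$ ranges over the dyadic subcubes of $Q$ with side in $[\kappa h,2\kappa h)$.*

*Proof.* Every point of $B$ is within $(\sqrt d+1)h$ of $X\cap B$, and $|\nabla P|\le C\|P\|_{\infty,B}/\ell_B$ on $B$. This gives the first claim for large $\kappa$. It follows that $\|u\|_{\infty,B}\le3\mathcal E_B(u)$ whenever $u$ vanishes on $X$. Apply this to $f-m$, and bound $\mathcal E_B(m)$ by Lemma 3.1 and (2.1). ∎

### 3.2 The Local Scale Estimate

Individual prediction errors are hard to control for an irregular design. The product of their conditional variances is a determinant, however, and can be bounded without any geometric assumption.

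**Lemma 3.3.** *Let $\Sigma$ be the matrix of $\Gamma_i$ on any $n$ distinct points of $Q$. Then*

$$\Big(\frac{\det\Sigma}{\det K_\nu}\Big)^{1/(2n)}\ge c\,\sigma_i\,\bar h^{\beta_Q^+-\nu}\,\ell^{\nu n_0/n}.$$

*Proof.* Write $\beta=\beta_Q^+$, and let primes denote kernel matrices on $T_Q^{-1}X\subset I$. By (2.2),

$$\det\Sigma\ge(c\sigma_i^2\ell^{2\beta})^n\det K_\beta'.$$

The matrix of $\pi$ has rank at most $n_0$ and is dominated by $CK'_\nu$. By (3.1), all eigenvalues of $(K'_\nu)^{-1}K_\nu$ are therefore at most $C$, and all but $n_0$ of them are at most $C\ell^{2\nu}$. Hence

$$\det K_\nu\le(C\ell^{2\nu})^n\ell^{-2\nu n_0}\det K'_\nu .$$

Let $J\colon H^{\nu+d/2}(I)\to H^{\beta+d/2}(I)$ be the embedding, with both spaces carrying their RKHS norms. Its $a$th singular value is at most $Ca^{-(\nu-\beta)/d}$. Indeed, multiplication by $\chi$ and periodization factor $J$ through the corresponding embedding on a torus, which is diagonal in the Fourier basis.

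The adjoint $J^*$ maps $k_\beta(\cdot,x)$ to $k_\nu(\cdot,x)$. It multiplies $n$-dimensional volumes by at most the product of its first $n$ singular values. Gram determinants are squared volumes, so

$$\det K_\nu'\le C^n(n!)^{-2(\nu-\beta)/d}\det K'_\beta .$$

Combine the three bounds and use $n!\ge(n/e)^n$. ∎

Call a sequence of distinct points in $Q$ a *sequential design* if each point is a measurable function of the earlier values on the sequence and of a random element independent of $f_i$. A design that terminates can be continued arbitrarily.

**Lemma 3.4.** *For every sequential design and every $t\ge n$, with probability at least $1-e^{-t}$,*

$$\hat\sigma\ge c\,\sigma_i\,\bar h^{\beta_Q^+-\nu}\,\ell^{\nu n_0/n}\,(1+t/n)^{-2}e^{-t/n}.$$

*Proof.* Let $v_a$ be the true conditional standard deviation of $f(x_a)$ given the past, and put $Y_a=(f(x_a)-m_{a-1}(x_a))/v_a$. Given the past, $Y_a$ is Gaussian with variance one, so its density is at most one. Since $\prod_av_a^2=\det\Sigma$, (2.1) and the inequality of arithmetic and geometric means give

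$$\hat\sigma\ge\Big(\frac{\det\Sigma}{\det K_\nu}\Big)^{1/(2n)}\prod_{a=1}^n|Y_a|^{1/n}.$$

Set $\vartheta=t/(t+n)\ge1/2$ and $D=3(1+t/n)$. The conditional expectation of $|Y_a|^{-\vartheta}$ is at most $1+2/(1-\vartheta)\le D$. By Markov's inequality,

$$\mathbb P\Big(\prod_a|Y_a|<e^{-t-n}D^{-2n}\Big)\le D^n\,e^{-t}D^{-2n\vartheta}\le e^{-t}.$$

Lemma 3.3 completes the proof. ∎

**Lemma 3.5.** *Suppose that the points of $X$ are at mutual distance at least $q\le1$, and let $0<\beta\le\nu$. Then $K_\beta\preceq C_\beta q^{2(\beta-\nu)}K_\nu$, where $C_\beta\le C$ for $\beta\ge\beta_0$. If $X$ is deterministic, then $\hat\sigma\le C\sigma_iq^{\beta_Q^--\nu}$ with probability at least $1-e^{-n}$.*

*Proof.* For $z\in\mathbb R^n$, put $F(\omega)=\sum_az_ae^{\mathrm i\omega\cdot x_a}$. Take a smooth even function $\varphi$ supported in the open unit ball, with $\varphi(0)=1$, $\hat\varphi\ge0$, and $\hat\varphi\ge c$ on the unit ball. For $T\ge1/q$, Fourier inversion gives

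$$\int|F(\omega)|^2T^{-d}\hat\varphi(\omega/T)\,d\omega=(2\pi)^d|z|^2 .$$

Thus $\int_{|\omega|\le T}|F|^2\le CT^d|z|^2$. Taking $T=1/q$ and using $q^d\hat\varphi(q\omega)\le Cq^{-2\nu}(1+|\omega|^2)^{-\nu-d/2}$ also gives $|z|^2\le Cq^{-2\nu}z^\top K_\nu z$.

In the spectral integral for $z^\top K_\beta z$, the ball $|\omega|\le1/q$ contributes at most $Cq^{2(\beta-\nu)}z^\top K_\nu z$. The dyadic shells outside it contribute at most $C_\beta q^{2\beta}|z|^2$. This proves the matrix inequality.

It follows that $\Sigma\preceq C\sigma_i^2q^{2(\beta_Q^--\nu)}K_\nu$. The variable $f(X)^\top\Sigma^{-1}f(X)$ is chi-squared with $n$ degrees of freedom, and it exceeds $5n$ with probability at most $e^{-n}$. ∎

### 3.3 Confidence Bands

Fix a constant $b\ge d+1+\nu n_0$, and set $L_j=\log(2p/\delta)+b(j+1)$. For a cube $Q$ of depth $j$ with $n$ points, define

$$w_Q=C_0\,\hat\sigma h^\nu\,\sqrt n\,(1+L_j/n)^3e^{L_j/n}\,\bar h^{-\Lambda\ell}\tag{3.4}$$

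if $n\ge1$ and $h\le\ell/\kappa$. Otherwise set $w_Q=\infty$.

**Theorem 3.6.** *There is a constant $C_0=C_0(d,\nu,\beta_0,A,\Lambda)$ with the following property. For every law in $\mathcal P$ and every choice of a sequential design in each dyadic cube,*

$$\sum_Q\sum_{n\ge1}\mathbb P\big(\|f-m\|_{\infty,Q}>w_Q\big)\le\delta .$$

*Proof.* Fix $Q$ and $n$, and put $t=\log(2p/\delta)+(d+1)j+n$. The cube $Q$ has at most $2n$ dyadic subcubes $B$ with $\ell_B\ge\bar h$. By (3.2), outside an event of probability $e^{-t}$ they all satisfy $\mathcal E_B(f)\le C\sigma_i\ell_B^{\beta_Q^-}\sqrt t$. These include the cubes in (3.3), whatever the design. Hence, whenever $w_Q<\infty$,

$$\|f-m\|_{\infty,Q}\le C\sigma_ih^{\beta_Q^-}\sqrt t+C\sqrt n\,\hat\sigma h^\nu .$$

We have $h\ge\bar h/2$ and $\beta_Q^+-\Lambda\ell\le\beta_Q^-\le\nu$. Lemma 3.4 therefore gives, outside another event of probability $e^{-t}$,

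$$\sigma_ih^{\beta_Q^-}\le Ch^\nu\,\bar h^{-\Lambda\ell}\,\sigma_i\bar h^{\beta_Q^+-\nu}\le C\hat\sigma h^\nu\,\bar h^{-\Lambda\ell}(1+L_j/n)^2e^{L_j/n}.$$

Since $t\le n+L_j$, the error is at most $w_Q$ for large $C_0$. The failure probabilities sum to at most $\delta\sum_{j\ge0}2^{dj}e^{-(d+1)j}\sum_{n\ge1}e^{-n}<\delta$. ∎

When $w_Q$ is finite, $\hat\sigma h^\nu$ is comparable to the largest fitted posterior standard deviation on $Q$. For $L\gg n$, the multiplier $\sqrt n\,e^{L/n}$ is essentially the Student-$t$ quantile that arises in a well-specified model with unknown scale; compare [4]. The theorem shows that it also protects against unknown smoothness.

### 3.4 Recursive Partitioning

Let $u_1,u_2,\dots$ be the centers of the dyadic subcubes of $I$, listed by increasing depth. The first $n$ of them have fill distance at most $Cn^{-1/d}$ and mutual distances at least $cn^{-1/d}$. Take $b$ so large that this fill distance is at most $1/\kappa$ for $n\ge b$.

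A leaf $Q$ with $n$ points uses the data at $T_Qu_1,\dots,T_Qu_n$. Its index is $U_Q=\max_Qm+w_Q$. Let $M$ be the best value observed anywhere.

**Algorithm 1.** Start with the leaves $\mathcal X_1,\dots,\mathcal X_p$, each with no points. Repeat the following steps.

1. Select a leaf $Q$ with the largest index. Let $j$ be its depth and $n$ its number of points.
2. If $U_Q\le M+\varepsilon$, stop and return the best observed point.
3. Otherwise, if $n<\lceil L_j\rceil$, evaluate $f(T_Qu_{n+1})$.
4. Otherwise, replace $Q$ by its $2^d$ dyadic children, each with no points.

A leaf is thus split only when it holds about $\log(1/\delta)$ points. At that size, its scale can be bounded within a constant factor at the required confidence. A point used by several cubes is counted each time.

## 4 Sampling Allocation Theory

For $x\in\mathcal X_i$, define the density

$$\lambda_\delta(x)=\Big(\frac{\sigma_i\sqrt L}{\Delta(x)+\varepsilon}\Big)^{d/\beta(x)}.$$

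If $\beta=\beta_i>d/2$ throughout $\mathcal X_i$, also define

$$\theta_i=\frac{\beta_i}d-\frac12,\qquad n_i(\delta)=\frac{L}{\theta_i\log L}=\frac{2d}{2\beta_i-d}\,\frac L{\log L}.$$

### 4.1 Necessary Allocation

**Theorem 4.1.** *Fix a law in $\mathcal P$, $\varepsilon>0$ and $\eta\in(0,1)$. For each $\delta$, take any $(\varepsilon,\delta)$-correct procedure. The following hold as $\delta\to0$.*

1. *For every dyadic cube $R$, we have $\mathbb P\big(N<\infty,\ N(R)\le c\int_R\lambda_\delta\big)\to0$. This is true even if correctness is required only for the fixed law.*
2. *If $\beta=\beta_i>d/2$ throughout $\mathcal X_i$, then $\mathbb P\big(N<\infty,\ N_i\le(1-\eta)n_i(\delta)\big)\to0$.*

*Proof.* All events are understood to be intersected with $\{N<\infty\}$. Let $\mathcal F$ be generated by the procedure's randomness and observations. Given $\mathcal F$, the process $f_i$ is Gaussian. Its mean $\mu$ and standard deviation $v$ are obtained by conditioning $\Gamma_i$ on the points evaluated in $\mathcal X_i$. For every $\mathcal F$-measurable point $x\in\mathcal X_i$, the conditional error probability is at least

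$$\bar\Phi\Big(\frac{f(\hat x)+\varepsilon-\mu(x)}{v(x)}\Big),\tag{4.1}$$

where $\bar\Phi$ is the standard normal tail. Also, $\|\mu\|_\infty\le\mathbb E[\|f\|_\infty\mid\mathcal F]$ is bounded in probability, uniformly in $\delta$.

*Part 1.* Let $R\subset\mathcal X_i$. Consider the event that $f(\hat x)+\varepsilon-\mu(x)<\sqrt L\,v(x)$ for some $x\in\mathcal X_i$. On this event, choose the first such $x$ in a countable dense set. By (4.1), the event has probability at most $\delta/\bar\Phi(\sqrt L)\to0$. Outside it, (2.3) gives

$$c\,\sigma_i\sqrt L\,r(x)^{\beta(x)}\le f^*+\varepsilon-\mu(x)\quad\text{for all }x\in\mathcal X_i.\tag{4.2}$$

Hence the fill distance in $\mathcal X_i$ tends to zero in probability. When it is at most $\rho$,

$$\|f-\mu\|_{\infty,\mathcal X_i}\le\operatorname{osc}_f(\rho)+\mathbb E[\operatorname{osc}_f(\rho)\mid\mathcal F],$$

because $\mu$ interpolates $f$. The expectation of the right side tends to zero with $\rho$. Thus $\|f-\mu\|_{\infty,\mathcal X_i}\le\varepsilon$ with probability tending to one. In that case (4.2) gives $r\le C_1\lambda_\delta^{-1/d}$ on $\mathcal X_i$, for a constant $C_1$.

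Tile $R$ by the maximal dyadic subcubes $B$ satisfying $\ell_B^d\max_B\lambda_\delta\le C_2$, where $C_2=2(4C_1)^d$. For fixed $f$, their sides are $O(L^{-1/(2\nu)})$. The function $\beta$ is Lipschitz, and $\Delta+\varepsilon$ is continuous and positive. So, for small $\delta$, the density $\lambda_\delta$ varies by at most a factor of two on the parent of each $B$.

By maximality, the center $x_B$ of $B$ then satisfies $\ell_B>2C_1\lambda_\delta(x_B)^{-1/d}\ge2r(x_B)$. Each $B$ therefore has an evaluated point in its interior. Since $\int_B\lambda_\delta\le C_2$, we obtain $N(R)\ge C_2^{-1}\int_R\lambda_\delta$.

*Part 2.* Let $n=\lfloor(1-\eta)n_i(\delta)\rfloor$. On $\{N_i\le n\}$, choose an $\mathcal F$-measurable $x\in\mathcal X_i$ with $r(x)\ge cn^{-1/d}$. Then $v(x)\ge c\sigma_in^{-\beta_i/d}$. For $D>0$, put

$$E=\{N_i\le n,\ f(\hat x)+\varepsilon-\mu(x)\le D\}.$$

Markov's inequality gives $\mathbb P(N_i\le n)\le\mathbb P(E)+(\varepsilon+2\mathbb E\|f\|_\infty)/D$.

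Let $\mathbb P'\in\mathcal P$ be the law obtained by multiplying $f_i$ by $a=n^{\theta_i}$. Suppose that $y$ is the vector of observations at the $n'$ distinct points evaluated in $\mathcal X_i$, with covariance matrix $\Sigma$ under $\mathbb P$. The likelihood ratio on $\mathcal F$ is

$$\frac{d\mathbb P'}{d\mathbb P}=a^{-n'}\exp\Big(\tfrac12(1-a^{-2})\,y^\top\Sigma^{-1}y\Big),$$

which is at least $a^{-n}$ on $E$. Under $\mathbb P'$, the conditional mean is still $\mu$, while the standard deviation at $x$ is $av(x)\ge c\sigma_in^{-1/2}$. Correctness under $\mathbb P'$ and (4.1) yield

$$\delta\ge a^{-n}\,\mathbb P(E)\,\bar\Phi\big(CD\sqrt n/\sigma_i\big)\ge\mathbb P(E)\exp(-\theta_in\log n-C'n),$$

where $C'$ depends on $D/\sigma_i$. For small $\delta$ we have $\theta_in\log n\le(1-\eta)L$, and $n=o(L)$. Hence $\mathbb P(E)\to0$. Finally, let $D\to\infty$. ∎

### 4.2 Optimal Allocation

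**Theorem 4.2.** *Algorithm 1 is $(\varepsilon,\delta)$-correct and stops almost surely. Fix a law in $\mathcal P$, $\varepsilon>0$ and $\eta>0$. Each of the following holds with probability tending to one as $\delta\to0$.*

1. *If $R$ is a fixed dyadic cube with $\min_R\beta<d/2$, then $N(R)\le C\int_R\lambda_\delta$.*
2. *If $\Lambda=0$ and $\beta_i>d/2$, then $N_i\le(1+\eta)n_i(\delta)+1$.*
3. *If $\Lambda=0$ and $\beta_i=d/2$, then $N_i\le C'L$, where $C'$ also depends on $\sigma_i/\varepsilon$.*

*Proof.* Let $G_1$ be the event that all bands in Theorem 3.6 hold, so that $\mathbb P(G_1)\ge1-\delta$. On $G_1$, the largest index is always at least $f^*$. This proves correctness. If the band of $Q$ holds, then

$$U_Q\le\max_Qf+2w_Q\le M+\operatorname{osc}_f(h)+2w_Q.\tag{4.3}$$

On $G_1$, every cube that is split therefore satisfies

$$\min_Q\Delta\le2w_Q,\qquad\varepsilon\le2w_Q+\operatorname{osc}_f(h).\tag{4.4}$$

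The second inequality uses only the band of $Q$ itself.

Apply Lemma 3.5 to a cube $Q\subset\mathcal X_i$ with $n=\lceil L_j\rceil$ points. With probability at least $1-e^{-L_j}$,

$$w_Q\le C\sigma_i\sqrt{L_j}\,\bar h^{\beta(x)-2\Lambda\ell}\quad\text{for all }x\in Q,\qquad\bar h=2^{-j}\lceil L_j\rceil^{-1/d}.\tag{4.5}$$

The event $G_2$ that (4.5) holds for every cube has probability at least $1-\delta$. By the Borel–Cantelli lemma, almost surely only finitely many cubes violate (4.5) or their band. The right side of (4.5) tends to zero as $j\to\infty$. So only finitely many cubes satisfy the second inequality of (4.4), and the algorithm stops.

Let $G_3=\{\operatorname{osc}_f(\sqrt d/\log L)\le\varepsilon/2\}$, whose probability tends to one. From now on, work on $G_1\cap G_2\cap G_3$ with $\delta$ small. A cube that is split has $h\le CL^{-1/d}$, and hence $\varepsilon\le4w_Q$.

*Part 1.* Consider a split cube $Q\subset\mathcal X_i$ with $\ell\le1/\log L$. Then $\bar h^{-\Lambda\ell}\le C$. The inequality $\varepsilon\le4w_Q$ and (4.5) force $j=O(\log L)$. In particular, every cube that is used holds at most $2L$ points. By (4.4) and $G_3$, every $x\in Q$ satisfies

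$$\Delta(x)+\varepsilon\le8w_Q\le C\sigma_i\sqrt L\,(2^{-j}L^{-1/d})^{\beta(x)}.$$

Equivalently, $2^{jd}\le C\lambda_\delta(x)/L$. Since $\int_Q2^{jd}\,dx=1$, the number of such cubes inside $R$ is at most

$$\int_R\ \sum_{j:\,2^{jd}\le C\lambda_\delta(x)/L}2^{jd}\,dx\le\frac CL\int_R\lambda_\delta .$$

There are $O(\log^dL)$ larger cubes. Every evaluation in $R$ belongs to $R$, to an ancestor of $R$, or to a child of a split subcube of $R$. Therefore

$$N(R)\le C\int_R\lambda_\delta+O(L\log^dL).$$

Since $\min_R\beta<d/2$, the integral grows like a power of $L$ greater than one, and it absorbs the second term.

*Part 2.* Let $n=\lceil(1+\eta)n_i(\delta)\rceil$, which is less than $L_0$. Consider $Q=\mathcal X_i$ with $n$ points. By Lemma 3.5, with probability at least $1-e^{-n}$,

$$w_Q\le C\sigma_in^{-\theta_i}(1+L_0/n)^3e^{L_0/n}=L^{-\theta_i+\theta_i/(1+\eta)+o(1)}\to0.\tag{4.6}$$

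By (4.3), $U_Q\le M+\varepsilon$ once these $n$ points have been evaluated. The value $M$ never decreases, so the algorithm stops if it selects this leaf again.

*Part 3.* Here (4.5) reads $w_Q\le C\sigma_i2^{-jd/2}$. The inequality $\varepsilon\le4w_Q$ then bounds the depth of every split cube in terms of $\sigma_i/\varepsilon$. ∎

Theorems 4.1 and 4.2 give the last column of the table in Section 1.2. In particular, $N_i/N_j\to(2\beta_j-d)/(2\beta_i-d)$ in probability for Algorithm 1 when $\Lambda=0$ and $\beta_i,\beta_j>d/2$.

For the middle column, suppose that the covariance is known. By Lemmas 3.1 and 3.2, piecewise polynomial fits on a grid of $n$ points have error at most $C\sigma_in^{-\beta_i/d}\sqrt{L+\log(2pn)}$ with probability $1-\delta/p$. Hence $O(L^{d/(2\beta_i)})$ points suffice, which matches Theorem 4.1(1).

Below smoothness $d/2$, adaptation thus costs only a constant factor. Above it, the evaluations are spent mainly on excluding a large scale that produced small observations by chance.

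### 4.3 Dependence on the Accuracy

The maximizer $x^*$ is almost surely unique, because distinct points have an increment of positive variance [15, Lemma 2.6]. Write $\beta^*=\beta(x^*)$. Constants $C_f$ may depend on the sample path and on all fixed parameters.

**Theorem 4.3.** *Fix a law in $\mathcal P$ and $\delta$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$N\le C_f\,(\log(1/\varepsilon))^{2+5d/(2\beta^*)}\quad\text{for all }\varepsilon\le1/2 .$$

*Proof.* We first locate the near-optimal points. Let $Q\subset\mathcal X_i$ have depth $j\ge2$, and extend $\chi_Q|_{\mathcal X_i}$ by zero to the other subdomains. Write $f=g+\zeta\chi_Q/\|\chi_Q\|_{\mathcal H_i}$, where $\zeta$ is standard normal and independent of $g$.

Given $g$, the event $\{\max_Qf=f^*\}$ has the form $\{\zeta\ge z\}$ with $z\in(-\infty,\infty]$. On this event, $\Delta\ge(\zeta-z)/\|\chi_Q\|_{\mathcal H_i}$ outside $3Q$.

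Let $E_Q$ be the event that $x^*\in Q$ and $\Delta\le\sigma_i\ell^{\beta_Q^+}j^{-2}$ somewhere outside $3Q$. By (2.2), $E_Q$ requires $z\le\zeta\le z+Cj^{-2}$. The normal hazard rate at $y$ is at most $1+\max(y,0)$. Separating the cases $z\le2\sqrt{dj}$ and $z>2\sqrt{dj}$ gives

$$\mathbb P(E_Q)\le Cj^{-3/2}\,\mathbb P(x^*\in Q)+e^{-2dj}.$$

At each depth, the probabilities $\mathbb P(x^*\in Q)$ sum to at most $2^d$. Hence $\sum_Q\mathbb P(E_Q)<\infty$. Almost surely, for all small $t$,

$$\Delta(x)\le t\quad\Longrightarrow\quad|x-x^*|\le C_f\,(t\log^2(1/t))^{1/\beta^*},\tag{4.7}$$

and such points $x$ lie in the same subdomain as $x^*$.

Now work on $G_1$, which does not depend on $\varepsilon$. By (4.4) and (4.5), apart from finitely many exceptions, a split cube of depth $j$ contains a point $x$ with $\Delta(x)\le C_f\sqrt j\,2^{-j\beta(x)}$. Using $\beta\ge\beta_0$ in (4.7) gives $|x-x^*|\le C_f2^{-cj}$. Since $\beta$ is Lipschitz, it follows that $2^{-j\beta(x)}\le C_f2^{-j\beta^*}$. A second application of (4.7) gives $|x-x^*|\le C_f2^{-j}j^{5/(2\beta^*)}$.

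Thus at most $C_fj^{5d/(2\beta^*)}$ cubes of depth $j$ are split, and each of their children uses $O(j)$ evaluations. The paths are Hölder continuous by Kolmogorov's criterion, so (4.4) and (4.5) limit the depth to $C_f\log(1/\varepsilon)$. Summing over $j$ proves the claim. ∎

### 4.4 The Allocation of Expected Improvement

We now keep the partition fixed and assume $\Lambda=0$ and $\beta_i>d/2$ for all $i$. As in [8, Section 4], each posterior uses only the data in its subdomain. As in [8, Section 3], improvement is measured against the global best value $M$. We include a margin $\xi>0$. For a standard normal variable $\zeta$, put $\Psi(D,v)=\mathbb E\max(v\zeta-D,0)$ and

$$\mathbf{EI}_i(x)=\Psi\big(M+\xi-m(x),\ \hat\sigma_is(x)\big),\qquad x\in\mathcal X_i .$$

The iteration starts from the first $n_{\mathrm{init}}$ points of the sequence in Section 3.4 in each subdomain. It then repeatedly evaluates a measurably chosen maximizer of this acquisition function over $\mathcal X$. Here $N_i$ denotes the current number of points in $\mathcal X_i$.

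The following lemma is a sample path version of the escape estimate of Narcowich, Ward and Wendland [17].

**Lemma 4.4.** *Almost surely, $\|m\|_\nu\le C_fq^{\beta_i-\nu-d/2}$ for all $q\le1$ and all finite sets $X\subset\mathcal X_i$ with mutual distances at least $q$.*

*Proof.* The best constant is a lower semicontinuous seminorm of $f_i$. By Anderson's inequality, it suffices to treat the periodic process $\sum_{z\in\mathbb Z^d}\zeta_z(1+|z|^2)^{-(\beta_i+d/2)/2}e_z$. Here the $e_z$ form the real trigonometric basis of period $2\pi$ and the $\zeta_z$ are independent standard normal variables. Indeed, the RKHS of this process on $\mathcal X_i$ is $H^{\beta_i+d/2}(\mathcal X_i)$.

The strong law of large numbers gives $\sum_{|z|\le T}\zeta_z^2\le C_fT^d$ for all $T\ge1$. Split the series at $|z|=1/q$, and fix $0<\beta'<\beta_i-d/2$. The low frequencies have $H^{\nu+d/2}$-norm at most $C_fq^{\beta_i-\nu-d/2}$, and this bounds the norm of their interpolant.

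The high frequencies have $H^{\beta'+d/2}$-norm at most $C_fq^{\beta_i-\beta'-d/2}$. Lemma 3.5 gives $K_\nu^{-1}\preceq C_{\beta'}q^{2(\beta'-\nu)}K_{\beta'}^{-1}$, so their interpolant satisfies the required bound too. ∎

**Theorem 4.5.** *Almost surely there is $n_*(f,\xi)<\infty$ such that the following hold whenever $n_{\mathrm{init}}\ge n_*$. The design in each subdomain is quasi-uniform, every $N_i$ tends to infinity, and*

$$\hat\sigma_i\asymp N_i^{(\nu-\beta_i)/d},\qquad-\log\max\mathbf{EI}_i\asymp N_i^{2\beta_i/d},\qquad N_i\asymp N_j^{\beta_j/\beta_i}.$$

*The implied constants may depend on $f$ and $\xi$.*

*Proof.* Fix $i$, and let $S=\max_{\mathcal X_i}s$. The bump argument of Lemma 2.2, applied to $k_\nu$, gives $S\ge ch^\nu$.

For an upper bound, let $h\le1/\kappa$, and let $u$ vanish on $X$ with $\|u\|_\nu\le1$. Take a cube $B\subset\mathcal X_i$ of side $\kappa h$ containing $x$ and its nearest design point. In the decomposition $u\circ T_B=P+g$ of Lemma 3.1, Lemma 3.2 gives $\|P\|_{\infty,I}\le Ch^\nu$. Hence $u\circ T_B$ has Hölder norm at most $Ch^\nu$ for the exponent $\alpha=\min(\nu,1)/2$. It follows that

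$$s(x)\le Ch^\nu\big(\operatorname{dist}(x,X)/h\big)^\alpha.\tag{4.8}$$

In particular, $S\asymp h^\nu$.

Take $n_{\mathrm{init}}$ so large that $M\ge f^*-\xi/2$. Suppose for the moment that $\|f-m\|_{\infty,\mathcal X_i}\le\xi/4$. Then

$$D_0:=\xi/4\le M+\xi-m\le D_1:=2\xi+2\|f\|_\infty .$$

The function $\Psi$ is homogeneous of degree one, decreasing in $D$ and strictly increasing in $v$. Put $\gamma=D_0/D_1$. If $s(x)<\gamma S$, then

$$\mathbf{EI}_i(x)<\Psi(D_0,\gamma\hat\sigma_iS)=\gamma\Psi(D_1,\hat\sigma_iS)\le\max\mathbf{EI}_i .$$

So the next point in $\mathcal X_i$ satisfies $s(x)\ge\gamma S$. By (4.8), it is at distance at least $c_\gamma h$ from $X$. This step is the mechanism of stabilized greedy kernel methods [25].

Let $q$ be the smallest distance between design points. Choose $c_f\le c_\gamma$, independent of $n_{\mathrm{init}}$, such that the initial design has $q\ge c_fh$. We show by induction that this inequality persists. While it holds, (3.3) and Lemma 4.4 give

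$$\|f-m\|_{\infty,\mathcal X_i}\le3\operatorname{osc}_f(Ch)+C_fh^{\beta_i-d/2}.$$

This is at most $\xi/4$ for large $n_{\mathrm{init}}$, since $h$ never increases. The next point is therefore at distance at least $c_fh$ from $X$, which completes the induction. Comparing volumes yields $q\asymp h\asymp N_i^{-1/d}$.

Lemma 4.4 now gives $\hat\sigma_i\le C_fN_i^{(\nu-\beta_i)/d}$. The design in $\mathcal X_i$ is sequential, because the other subdomains are independent of $f_i$. Lemma 3.4 with $t=n$ and the Borel–Cantelli lemma give the matching lower bound for large $N_i$, simultaneously for all $n_{\mathrm{init}}$. Thus $\hat\sigma_iS\asymp N_i^{-\beta_i/d}$. We have

$$\Psi(D_1,\hat\sigma_iS)\le\max\mathbf{EI}_i\le\Psi(D_0,\hat\sigma_iS),$$

and $\log\Psi(D,v)\sim-D^2/(2v^2)$ as $v\to0$. This proves the estimate for $\max\mathbf{EI}_i$.

Some subdomain is sampled infinitely often, and its maximal EI tends to zero. A subdomain sampled finitely often would keep its maximal EI bounded away from zero, which is impossible. Finally, whenever $\mathcal X_i$ is selected we have $\max\mathbf{EI}_i\ge\max\mathbf{EI}_j$, so eventually $N_i^{\beta_i}\le C_fN_j^{\beta_j}$ at those times. The count $N_i$ changes only at those times, and $N_j$ never decreases. The inequality therefore holds at all large times. Exchange $i$ and $j$ to conclude. ∎

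Theorem 4.5 does not conflict with the sufficient condition in [8], which concerns EI relative to regional best values and without a margin. It shows that stopping at $\max\mathbf{EI}\le\delta$ uses $N_i\asymp L^{d/(2\beta_i)}$ evaluations on the event $\{n_*\le n_{\mathrm{init}}\}$. This is the order that suffices when the covariance is known. By Theorem 4.1(2), it is too small: if the event has positive probability, this stopping rule is not $(\varepsilon,\delta)$-correct for small $\delta$.

The defect can be repaired while keeping EI as the search rule within subdomains.

**Corollary 4.6.** *Start with $n_{\mathrm{init}}=\lceil\sqrt L\rceil$. Select subdomains and stop as in steps 1 and 2 of Algorithm 1, but never split. In the selected subdomain, evaluate a maximizer of $\mathbf{EI}_i$. This procedure is $(\varepsilon,\delta)$-correct, and $N_i/n_i(\delta)\to1$ in probability for every $i$.*

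*Proof.* The designs are sequential, so Theorem 3.6 gives correctness. In the proof of Theorem 4.5, the bounds $h\le C_fN_i^{-1/d}$ and $\hat\sigma_i\le C_fN_i^{(\nu-\beta_i)/d}$ do not depend on how subdomains are selected, and their constants do not depend on $n_{\mathrm{init}}$. They hold once $\sqrt L\ge n_*$. Hence (4.6) holds with $C_f$ in place of $C$, and the upper bound follows as in Theorem 4.2(2). Theorem 4.1(2) gives the lower bound. ∎

## 5 Conclusions

Local estimation of a single scale parameter suffices for optimal certified optimization of inhomogeneous Gaussian objectives. Below smoothness $d/2$, it attains the order of sampling density required by a procedure that knows the covariance, even when the smoothness varies continuously. Above $d/2$, with smoothness constant on each subdomain, it attains the exact leading constant of a different law, whose cost comes from the unknown scale.

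The results have limits. The allocation laws are asymptotic in $\delta$, and we have not computed the constant $C_0$ or run experiments. The locations of possible jumps and the bounds in Assumption 2.1 are taken as known. The theorem on EI requires a positive margin and a sufficiently fine initial design. We have not determined the exact constant for $\beta\le d/2$, the law for continuously varying $\beta>d/2$, or the optimal power of $\log(1/\varepsilon)$.

## References

1. N. Aronszajn, Theory of reproducing kernels, *Trans. Amer. Math. Soc.* 68 (1950).
2. F. Bachoc, T. Cesari and S. Gerchinovitz, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, *NeurIPS*, 2021.
3. P. Bartlett, V. Gabillon and M. Valko, A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption, *ALT*, 2019.
4. R. Benassi, J. Bect and E. Vazquez, Robust Gaussian process-based global optimization using a fully Bayesian expected improvement criterion, *LION 5*, 2011.
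5. V. I. Bogachev, *Gaussian Measures*, AMS, 1998.
6. A. D. Bull, Convergence rates of efficient global optimization algorithms, *J. Mach. Learn. Res.* 12 (2011).
7. N. de Freitas, A. Smola and M. Zoghi, Exponential regret bounds for Gaussian process bandits with deterministic observations, *ICML*, 2012.
8. O. Dondjio and T. Karvonen, Bayesian optimization for inhomogeneous functions via locally adaptive kernels, arXiv:2611.30653, 2026.
9. A. Garivier and E. Kaufmann, Optimal best arm identification with fixed confidence, *COLT*, 2016.
10. R. B. Gramacy and H. K. H. Lee, Bayesian treed Gaussian process models with an application to computer modeling, *J. Amer. Statist. Assoc.* 103 (2008).
11. J.-B. Grill, M. Valko and R. Munos, Optimistic optimization of a Brownian, *NeurIPS*, 2018.
12. T. Karvonen, Estimation of the scale parameter for a misspecified Gaussian process model, arXiv:2110.02810, 2021.
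13. T. Karvonen and F. Bachoc, Scale estimation and rate-unbiasedness for Gaussian processes under smoothness misspecification, preprint, 2025.
14. T. Karvonen, G. Wynne, F. Tronarp, C. J. Oates and S. Särkkä, Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions, *SIAM/ASA J. Uncertain. Quantif.* 8 (2020).
15. J. Kim and D. Pollard, Cube root asymptotics, *Ann. Statist.* 18 (1990).
16. R. Munos, Optimistic optimization of a deterministic function without the knowledge of its smoothness, *NeurIPS*, 2011.
17. F. J. Narcowich, J. D. Ward and H. Wendland, Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions, *Constr. Approx.* 24 (2006).
18. W. Neiswanger and A. Ramdas, Uncertainty quantification using martingales for misspecified Gaussian processes, *ALT*, 2021.
19. I. O. Ryzhov, On the convergence rates of expected improvement methods, *Oper. Res.* 64 (2016).
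20. A. Tavory and N. Cohen, Prequential e-values for selected-GP near-optimality certificates, arXiv:2609.39123, 2026.
21. Vazquez and Petit, preprint on the simple regret of fixed-prior expected improvement, 2026, as cited in [8].
22. H. Wang, Convergence rates of GP-UCB with estimated covariance parameters, arXiv:2612.01049, 2026.
23. H. Wang, J. Wang and Q. Wei, Regret-based $(\epsilon,\delta)$-optimal stopping criteria for Bayesian optimization, arXiv:2605.22561, 2026.
24. H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.
25. T. Wenzel, G. Santin and B. Haasdonk, A novel class of stabilized greedy kernel approximation algorithms, *J. Approx. Theory* 262 (2021).
26. J. T. Wilson, Stopping Bayesian optimization with probabilistic regret bounds, arXiv:2402.16811, 2024.
27. R. Zhao, The instance-dependent price of certified Lipschitz optimization, arXiv:2612.00986, 2026.
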